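# Rank inflation by smoothing in semidefinite convex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank methods for convex programs on the spectahedron need a differentiable cost, so nonsmooth penalties are smoothed before these methods are applied. We ask whether a smoothing can be chosen that keeps the rank of the solution low. For the covariance matrix of $m\le n$ Gaussian samples in $\mathbb R^n$, we show that every differentiable convex penalty that brings the optimal value a constant factor below the edge of the noise spectrum forces a rank of order $m$. The rank is at least $m$ when $m=o(n)$. No bound on the curvature of the penalty is required. For sparse principal component analysis, in a regime where the $l_1$ relaxation has a rank-one solution, this gives a sharp transition at the signal strength $n/m+2\sqrt{n/m}$. Above it, the usual smoothing preserves rank one. Below it, every smoothing inflates the rank to order $m$.

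## 1 Introduction

A convex program in a positive semidefinite matrix $X$ becomes much smaller when $X$ is written as $YY^T$ with a thin factor $Y$ [BM03]. Journée, Bach, Absil and Sepulchre [JBAS08] turned this idea into an algorithm for nonlinear costs. It optimizes over $Y$ and adds columns until a dual matrix, computed from the gradient, is positive semidefinite up to a tolerance. The method needs a differentiable cost and a solution of low rank. The present paper shows that these two requirements can be incompatible.

Let $A\in\mathbb R^{m\times n}$ be a data matrix, let $\Sigma=A^TA$, and let $\mathcal S=\{X\succeq0:\operatorname{Tr}X=1\}$ be the spectahedron. The relaxation of sparse principal component analysis (PCA) introduced in [dEJL07] is
$$\max_{X\in\mathcal S}\ \operatorname{Tr}(\Sigma X)-\rho\sum_{i,j}|X_{ij}|.\tag{1}$$
It is solved in [JBAS08] through the program
$$\max_{X\in\mathcal S}\ \operatorname{Tr}(\Sigma X)-g(X),\tag{2}$$
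with the smoothed penalty
$$g(X)=\rho\sum_{i,j}\sqrt{X_{ij}^2+\kappa^2}.\tag{3}$$
The experiments of that paper give rank-one solutions of (1), and solutions of (2) that approach them as $\kappa\to0$. A matrix close to rank one may nevertheless have a large rank, and it is the rank that fixes the number of columns of an exact factor. We therefore ask: *when (1) has a rank-one solution, does (3), or any other smoothing, have a low-rank solution?* We answer this question under the following assumptions.

**Assumption 1.** We have $m\le n$, and the rows of $A$ are independent $N(0,\Theta)$ vectors with $\Theta\succeq I$.

**Assumption 2.** The function $g$ is convex and differentiable on an open convex neighborhood of $\mathcal S$, and it does not depend on $A$.

The answer is governed by the edge of the noise spectrum, $\Lambda=(\sqrt m+\sqrt n)^2$. Normalize $g$ so that $g(I/n)=0$. If the optimal value of (2) is at most $(1-\epsilon)\Lambda$, then with high probability every solution has rank at least $c(\epsilon)m$ (Theorem 5). For sparse PCA this has three consequences.

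- For a sparse spike of strength $\beta$ that (1) recovers with a rank-one solution, some smoothing preserves rank one when $\beta$ is above $\beta_*=n/m+2\sqrt{n/m}$, and none keeps the rank $o(m)$ when $\beta$ is below it (Theorem 8).
- For square Gaussian data and a large enough $\rho$, every smoothing raises the rank from $1$ to $n-O(n^{5/6}\log^{1/6}n)$.
- Below the threshold of ordinary PCA, a solution of rank $o(m)$ is asymptotically uncorrelated with the spike, for every penalty that is minimal at $I/n$ (Corollary 9).

Relaxing the stopping tolerance helps little. For the usual smoothings, the dual matrix has an eigenvalue of order $-n$ at every feasible point of rank at most $cm/\log n$ (Theorem 6).

The mechanism is the following. A solution of rank less than $m$ ignores some linear combination of the samples. This combination can be removed without changing the solution, and hence without changing the gradient of $g$ there. Optimality requires that gradient, shifted by a multiple of $I$, to dominate the removed combination, and this is unlikely unless the shifted gradient has a large trace. The $l_1$ penalty escapes the argument because its subgradient on the zero entries is free to depend on all the data.

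The rank of the nonsmooth program (1) is studied in [AW09, LV15], which give conditions for rank one, and in [KNV15], which gives conditions for a larger rank. Smoothing is a standard step in low-rank first-order methods, where its recognized cost is a large Lipschitz constant [GK19]. The closest result known to us is due to Garber and Kaplan [GK21]. They exhibit an instance of sparse PCA in which one projected subgradient step near a rank-one solution has rank at least two. Their statement concerns an iterate of one method, whereas ours concerns the solution itself, for all penalties and typical data. Rank bounds for random programs with a linear cost on the elliptope appear in [BN26, EH27], and statistical limits of convex penalties in regression in [CM22].

Removing inactive samples is the idea behind sample compression [LW86] and the scenario approach [CC05]. We use a continuous version of it, with a limiting argument in the spirit of the Kac–Rice formula [AzW09].

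Section 3 collects the optimality conditions. Section 4 proves the lower bounds on the rank, and Section 5 applies them to sparse PCA.

## 2 Notations

We write $\langle Z_1,Z_2\rangle=\operatorname{Tr}(Z_1^TZ_2)$, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_1=\sum_{i,j}|X_{ij}|$. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order. Set
$$F(X)=\langle\Sigma,X\rangle-g(X)+g(I/n),\qquad v=\max_{\mathcal S}F,\qquad \Delta=v-F(I/n)\ge0 .$$

A standard Gaussian matrix has independent $N(0,1)$ entries. We write $A=G\Theta^{1/2}$ with $G$ standard Gaussian, and $\sigma_i=\sigma_i(G)$. For primal and dual matrices we put $\bar X=\Theta^{1/2}X\Theta^{1/2}$ and $\bar S=\Theta^{-1/2}S\Theta^{-1/2}$. Since $\Theta\succeq I$, we have $\operatorname{Tr}\bar S\le\operatorname{Tr}S$ whenever $S\succeq0$.

Two classical facts are used repeatedly [DS01]. A standard Gaussian $\ell\times q$ matrix $B$ with $\ell\le q$ satisfies
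$$\sqrt q-\sqrt\ell\le\mathbb E\,\sigma_\ell(B)\le\mathbb E\,\sigma_1(B)\le\sqrt q+\sqrt\ell .$$
An $L$-Lipschitz function of $B$ exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. In particular, $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

## 3 Optimality conditions

For $X\in\mathcal S$, define
$$\lambda_X=\langle\Sigma-\nabla g(X),X\rangle,\qquad M_X=\nabla g(X)+\lambda_XI,\qquad S_X=M_X-\Sigma .$$
The matrix $S_X$ is the dual matrix of [JBAS08]. It is continuous in $(\Sigma,X)$, because a differentiable convex function has a continuous gradient. Parts (i) and (ii) of the next lemma are known [JBAS08, Man88].

**Lemma 1.**

(i) *A matrix $X\in\mathcal S$ solves (2) if and only if $S_X\succeq0$.*

(ii) *All solutions have the same dual matrix.*

(iii) *For every $X\in\mathcal S$, $\operatorname{Tr}M_X\le nF(X)$ and $\operatorname{Tr}S_X\le n(F(X)-F(I/n))$.*

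(iv) *For almost every $A$, all solutions have the same product $AX$.*

*Proof.* For $X'\in\mathcal S$ we have $\langle S_X,X'\rangle=\langle\nabla g(X)-\Sigma,X'-X\rangle$, which gives (i).

If $X$ and $X'$ are solutions, then
$$\langle\nabla g(X),X'-X\rangle\le g(X')-g(X)=\langle\Sigma,X'-X\rangle\le\langle\nabla g(X),X'-X\rangle .$$
Equality holds throughout, so $X'$ minimizes $g-\langle\nabla g(X),\cdot\rangle$. Hence $\nabla g(X')=\nabla g(X)$ and $\lambda_{X'}=\lambda_X$, which is (ii).

Convexity gives $\frac1n\operatorname{Tr}M_X=\langle\nabla g(X),I/n-X\rangle+\langle\Sigma,X\rangle\le F(X)$. Together with $F(I/n)=\frac1n\operatorname{Tr}\Sigma$, this is (iii).

Finally, $v$ is a finite convex function of $A$, and $2AX$ is one of its subgradients for each solution $X$. Such a function is differentiable almost everywhere. $\square$

**Lemma 2.** *Let $E\succeq0$. Let $X$ solve (2), and let $X'$ solve (2) with $\Sigma-E$ in place of $\Sigma$. Then $\langle E,X'\rangle\le\langle E,X\rangle$. If $\langle E,X\rangle=0$, then $X'$ also solves the original program, and its dual matrix in the modified program is $S_X+E$.*

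*Proof.* The first claim is the sum of the two inequalities expressing the optimality of $X$ and $X'$. If $\langle E,X\rangle=0$, then $\langle E,X'\rangle=0$, so the two objectives agree at both points. Thus $X'$ solves the original program, and $M_{X'}$ is the same in both programs. Lemma 1(ii) concludes the proof. $\square$

## 4 Lower bounds on the rank

Assumptions 1 and 2 hold throughout this section.

### 4.1 Leaving out samples

Let $X$ be a solution and $S$ its dual matrix. Define
$$H=AXA^T=G\bar XG^T,\qquad r=\operatorname{rank}H,\qquad \tau_\ell=\operatorname{Tr}\bar S+\sigma_1^2+\dots+\sigma_\ell^2 .$$
By Lemma 1, these quantities almost surely do not depend on the choice of $X$, and $r\le\operatorname{rank}X$. For a standard Gaussian $\ell\times q$ matrix $B$, let
$$\psi(\ell,q,t)=\sup\{\mathbb P(B^TB\preceq N):\ N\succeq0,\ \operatorname{Tr}N\le t\}.$$
Let $a_i=\sqrt2\,\Gamma(\frac{i+1}2)/\Gamma(\frac i2)$ be the mean of a $\chi_i$ variable. From $a_ia_{i+1}=i$ and $a_{i+1}^2\le i+1$ we obtain
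$$a_i^2\ge\frac{i^2}{i+1}\ge\frac i2.\tag{4}$$

**Lemma 3.** *Let $p\ge0$, $\ell\ge1$, $p+\ell\le m$ and $t>0$. Then*
$$\mathbb E\left[\frac{\mathbf 1\{r=p,\ \tau_\ell<t\}}{(\sigma_1\cdots\sigma_p)^{\ell}}\right]\le\frac{\psi(\ell,n-p,t)}{\mu},\qquad\text{where }\ \mu=\prod_{j=0}^{\ell-1}\prod_{i=1}^pa_{m-j-i}.$$

*Proof.* Let $U$ be a uniformly distributed $m\times\ell$ matrix with orthonormal columns, independent of $G$. Put $B=U^TG$ and $G'=G-UB$. Then $B$ is standard Gaussian and independent of $G'$, and $G'^TG'=G^TG-B^TB$.

Let $X'$ be the solution of least norm for the data $G'\Theta^{1/2}$, and let $S'$ be its dual matrix. Both are measurable functions of $G'$. For $Z\succeq0$, put $D(Z)=(\lambda_1(Z)\cdots\lambda_p(Z))^{\ell/2}$. Fix $\eta>0$ and consider
$$W_\delta=D(\bar X')\,\mathbf 1\left\{\operatorname{Tr}(B\bar X'B^T)\le\delta^2,\quad B^TB\preceq\bar S'+\eta I,\quad\operatorname{Tr}\bar S'+n\eta\le t\right\}.$$
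We estimate $\mathbb EW_\delta$ in two ways. Let $\nu$ be the volume of the unit ball of $\mathbb R^{p\ell}$. Empty products equal one, and $\nu=1$ if $p=0$.

*Conditioning on $G'$.* We may assume that $D(\bar X')>0$. In an ordered eigenbasis of $\bar X'$, split $B=[B_1\,|\,B_2]$, where $B_1$ has $p$ columns. The first condition in $W_\delta$ confines $B_1$ to an ellipsoid of volume $\nu\delta^{p\ell}/D(\bar X')$. The other two imply $B_2^TB_2\preceq N$, where $N$ is a diagonal block of $\bar S'+\eta I\succeq0$ and has trace at most $t$. The blocks $B_1$ and $B_2$ are independent, so
$$\mathbb EW_\delta\le(2\pi)^{-p\ell/2}\,\nu\,\delta^{p\ell}\,\psi(\ell,n-p,t).\tag{5}$$

*Conditioning on $G$.* Fix $G$ such that Lemma 1(iv) holds, $r=p$ and $\tau_\ell<t-n\eta$. Let $\mathcal U_\delta=\{U:\operatorname{Tr}(U^THU)\le\delta^2\}$. We use Lemma 2 with $E=\Theta^{1/2}B^TB\Theta^{1/2}$, for which $\langle E,X\rangle=\operatorname{Tr}(U^THU)$. It shows that the first condition in $W_\delta$ holds on $\mathcal U_\delta$.

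Take any sequences $\delta_j\to0$ and $U_j\in\mathcal U_{\delta_j}$. Along a subsequence, $U_j\to U$ and $X_j'\to X''$. The limit $X''$ solves the program modified by $U$, and $\operatorname{Tr}(U^THU)=0$. By Lemma 2, $X''$ solves the original program and $\bar S'_j\to\bar S+B^TB$. Consequently,
$$\bar S_j'-B_j^TB_j\to\bar S\succeq0,\qquad\operatorname{Tr}\bar S_j'\to\operatorname{Tr}\bar S+\|B\|_F^2\le\tau_\ell .$$
Moreover $G\bar X''G^T=H$, so Horn's inequality for products of singular values gives $D(H)\le(\sigma_1\cdots\sigma_p)^\ell D(\bar X'')$. Since the sequences were arbitrary, all three conditions hold on $\mathcal U_\delta$ for small $\delta$, and
$$\liminf_{\delta\to0}\ \inf_{U\in\mathcal U_\delta}W_\delta\ge D(H)\,(\sigma_1\cdots\sigma_p)^{-\ell}.$$

Because $p+\ell\le m$, the first $p$ rows of $U$, in any fixed orthonormal basis, have a density that is continuous at zero. Its value there is [Eat89, Chapter 7]
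$$\pi^{-p\ell/2}\prod_{j=0}^{\ell-1}\frac{\Gamma((m-j)/2)}{\Gamma((m-j-p)/2)}=(2\pi)^{-p\ell/2}\mu .$$
Using an eigenbasis of $H$, we get $\mathbb P(\mathcal U_\delta)\sim(2\pi)^{-p\ell/2}\mu\nu\delta^{p\ell}/D(H)$. Therefore
$$\liminf_{\delta\to0}\ \delta^{-p\ell}\,\mathbb E[W_\delta\mid G]\ge(2\pi)^{-p\ell/2}\,\mu\,\nu\,(\sigma_1\cdots\sigma_p)^{-\ell}.$$
Fatou's lemma and (5) give the claim with $t-n\eta$ on the left-hand side. It remains to let $\eta\to0$. $\square$

The penalty does not appear in the bound of Lemma 3, so everything derived from it is uniform in $g$.

### 4.2 Small-ball estimates

**Lemma 4.**

(i) *For $0<u\le1$, $\psi(1,q,uq^2)\le(ue^{1-u})^{q/2}$.*

(ii) *For each $\epsilon\in(0,1)$ there is $c_1>0$ such that, for all large $q$ and all $1\le\ell\le q$,*
$$t\le(1-\epsilon)\,q\,(\sqrt\ell+\sqrt q)^2\quad\Longrightarrow\quad\psi(\ell,q,t)\le e^{-c_1\ell q}.$$

*Proof.* (i) We may assume $N\succ0$, since the probability is zero otherwise. For a standard Gaussian vector $b$ and $s\ge0$,
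$$\mathbb P(bb^T\preceq N)=\mathbb P(b^TN^{-1}b\le1)\le e^{s/2}\prod_i\Big(1+\frac s{\lambda_i(N)}\Big)^{-1/2}\le e^{s/2}\Big(1+\frac s{uq}\Big)^{-q/2}.$$
The last step uses that $\lambda\mapsto\log(1+s/\lambda)$ is convex and decreasing. Take $s=q(1-u)$.

(ii) Put $d=\sqrt\ell+\sqrt q$. There is $\eta=\eta(\epsilon)\in(0,1)$ such that $k=\lceil\eta\ell\rceil$ satisfies $\mathbb E\sigma_k(B)\ge(1-\epsilon/4)d$ for all large $q$. For $\ell\le(\epsilon/8)^2q$, this follows from $\mathbb E\sigma_\ell(B)\ge\sqrt q-\sqrt\ell$. For the other values of $\ell$, a failure for every $\eta$ would yield a sequence with $q\to\infty$, $k/\ell\to0$ and $\ell/q$ converging to a positive limit. Along that sequence, the Marchenko–Pastur law [MP67] gives $\liminf\mathbb E\sigma_k(B)/d\ge1$, a contradiction.

For matrices $U,V$ with $k$ orthonormal columns, define
$$\Phi(B)=\max_{U,V}\left\{\operatorname{Tr}(U^TBV)-\sqrt{k\operatorname{Tr}(V^TNV)}\right\}.$$
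This function is $\sqrt k$-Lipschitz, and $B^TB\preceq N$ implies $\Phi(B)\le0$. Choose for $U,V$ the leading singular vectors of $B$. The range of $V$ is uniformly distributed, so $\mathbb E\operatorname{Tr}(V^TNV)\le kt/q$. It follows that
$$\mathbb E\Phi\ge kd\,(1-\epsilon/4-\sqrt{1-\epsilon})\ge kd\epsilon/4 .$$
Concentration gives $\mathbb P(\Phi\le0)\le e^{-kd^2\epsilon^2/32}\le e^{-\eta\epsilon^2\ell q/32}$. $\square$

### 4.3 The rank of the solutions

**Theorem 5.** *Let $\epsilon\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\epsilon$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-n^{2/3}}$. For every solution $X$ of (2):*

(a) *$\operatorname{rank}X\ge\min\{m,\ n-4n^{2/3}(\Delta+9)^{1/3}\}$.*

(b) *If $m\le cn$ and $\Delta\le(1-\epsilon)n$, then $\operatorname{rank}X\ge m$.*

(c) *If $v\le(1-\epsilon)\Lambda$, then $\operatorname{rank}X\ge cm$.*

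*Proof.* We prove the bounds for $r$, on the event $\|G\|\le3\sqrt n$. There, Lemma 1(iii) gives $\tau_1\le n(\Delta+9)$. Fix $p<m$ and put $q=n-p$ and $\Pi=\sigma_1\cdots\sigma_p$.

First take $\ell=1$. By (4),
$$\mu^2\ge\prod_{i=m-p}^{m-1}\frac{i^2}{i+1}\ge\frac1{m^2}\,\frac{m!}{(m-p)!}.$$
The quantity $\Pi^2$ is at most the sum of the principal $p\times p$ minors of $G^TG$, so $\mathbb E\Pi^2\le\binom np\frac{m!}{(m-p)!}$. For any event $\mathcal E$, Hölder's inequality gives $\mathbb P(\mathcal E)^{3/2}\le\mathbb E[\mathbf 1_{\mathcal E}/\Pi]\,(\mathbb E\Pi^2)^{1/2}$. Lemma 3 thus yields
$$\mathbb P(r=p,\ \tau_1<t)^{3/2}\le m\binom np^{1/2}\psi(1,q,t).\tag{6}$$

If (a) fails with $r=p$, then $q>8n^{2/3}$ and $\tau_1<q^3/(64n)$. Apply Lemma 4(i) with $u=q/(64n)$, and use $\binom np\le(en/q)^q$. The right-hand side of (6) is at most $m(e^2/64)^{q/2}\le m8^{-q/2}$. Summing over $q$, the probability of failure is at most $2n\,2^{-8n^{2/3}}$.

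If (b) fails with $r=p$, then $q\ge(1-c)n$. For small $c$ and large $n$ this gives $\tau_1<(1-\epsilon/2)q^2$. By Lemma 4(i), $\psi(1,q,(1-\epsilon/2)q^2)\le e^{-c_2n}$ with $c_2=c_2(\epsilon)>0$, while $\binom np\le(e/c)^{cn}$. For small $c$, the bound (6) is exponentially small in $n$, and so is the sum over $p$.

For (c), let $p<cm$ with $c\le1/2$, and take $\ell=m-p$. By Lemma 1(iii),
$$\tau_\ell\le\operatorname{Tr}\bar S+\|G\|_F^2=\operatorname{Tr}(\Theta^{-1}M_X)\le\operatorname{Tr}M_X\le nv<t,\qquad t:=(1-\epsilon/2)n\Lambda .$$
For small $c$ we have $t\le(1-\epsilon/4)q(\sqrt\ell+\sqrt q)^2$. Lemma 4(ii) then gives $\psi(\ell,q,t)\le e^{-c_1\ell n/2}$. By (4), $\mu^2\ge(\ell!/2^\ell)^p\ge(\ell/2e)^{p\ell}$. Since $\Pi\le(9n)^{p/2}$ and $\ell\ge m/2$, Lemma 3 bounds the probability of failure with $r=p$ by
$$(98n/m)^{p\ell/2}\,e^{-c_1\ell n/2}.$$
Now $p\log(98n/m)\le cm\log(98n/m)\le cn\log98$. For small $c$ the bound is at most $e^{-c_1n/4}$. Summing over $p$ completes the proof. $\square$

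The level $\Lambda$ in (c) cannot be raised. For $\Theta=I$ and $g=0$, the solution has rank one and $v\sim\Lambda$.

The rank $m$ in (b) cannot be raised either. Take $\Theta=I$, $m=o(n)$ and $g(X)=\frac38mn\|X\|_F^2$. The $m$ nonzero eigenvalues of $\Sigma$ are all $(1+o(1))n$. The solution is proportional to the positive part of $\Sigma-\lambda I$ with $\lambda\sim n/4$. It has rank exactly $m$, and $\Delta\sim5n/8$.

### 4.4 The stopping test

The algorithm of [JBAS08] accepts $X=YY^T$ when $\lambda_{\min}(S_X)$ is above a small negative threshold. By concavity, the quantity $F(X)-\lambda_{\min}(S_X)$ is an upper bound on $v$. For two large classes of penalties, we show that this bound cannot fall appreciably below $\Lambda$ at any point of low rank. The proof is a covering argument, of the kind used for low-rank programs in [BBJN18].

**Theorem 6.** *Fix $a>0$ and $\epsilon\in(0,1)$. Assume one of the following.*

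(i) *The gradient $\nabla g$ is $n^a$-Lipschitz on $\mathcal S$ in the Frobenius norm.*

(ii) *$g(X)=\kappa\sum_{i,j}h(X_{ij}/\kappa)$, where $\kappa>0$ and $h:\mathbb R\to\mathbb R$ is convex and differentiable with $|h'|\le n^a$.*

*There is $c=c(a,\epsilon)>0$ such that, for large $n$ and with probability at least $1-e^{-cmn}$, every $X\in\mathcal S$ of rank at most $cm/\log n$ satisfies*
$$F(X)-\lambda_{\min}(S_X)>(1-\epsilon)\Lambda .$$
*In case (ii), this holds simultaneously for all $\kappa>0$.*

*Proof.* Let $p=\lfloor cm/\log n\rfloor$, which we may assume positive. We first construct a deterministic set $\mathcal N$ of at most $n^{Cnp}$ symmetric matrices, with $C=C(a)$, such that $\nabla g(X)$ is within spectral distance $1$ of $\mathcal N$ whenever $\operatorname{rank}X\le p$.

In case (i), take the gradients at $YY^T$, where $Y$ runs over an $n^{-a}/2$-net of the unit sphere of $\mathbb R^{n\times p}$.

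In case (ii), take all matrices with entries $\lfloor nh'((ZZ^T)_{ij})\rfloor/n$, where $Z\in\mathbb R^{n\times p}$. This set does not depend on $\kappa$. The function $\lfloor nh'\rfloor$ is nondecreasing, with at most $2n^{a+1}+1$ jump points $t_l$. Each matrix is therefore determined by the signs of the quadratic polynomials $(ZZ^T)_{ij}-t_l$. By Warren's theorem [War68, GJ95], $s\ge d$ quadratic polynomials in $d$ variables have at most $(16es/d)^d$ sign patterns. With $d=np$, this gives the required size.

Suppose that some $X$ of rank at most $p$ violates the claim. Then $N=M_X-\lambda_{\min}(S_X)I$ satisfies $N\succeq\Sigma$, and $\operatorname{Tr}N\le(1-\epsilon)n\Lambda$ by Lemma 1(iii). In $N$, replace $\nabla g(X)$ by $V+I$, where $V\in\mathcal N$ is its approximation. This increases $N$ in the semidefinite order and adds at most $2n$ to its trace. Then add a nonnegative multiple of $I$ to bring the trace to $(1-\epsilon/2)n\Lambda$.

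The resulting matrix $N_V$ depends only on $V$, and $G^TG\preceq\Theta^{-1/2}N_V\Theta^{-1/2}$. For fixed $V$, this has probability at most $e^{-c_1mn}$ by Lemma 4(ii). Since $|\mathcal N|\le e^{Ccmn}$, a union bound concludes the proof for small $c$. $\square$

In particular, if $v\le(1-2\epsilon)\Lambda$, then $\lambda_{\min}(S_X)<-\epsilon n$ at all these points. Case (ii) covers the Huber function, and it covers (3) through $h(t)=\rho\sqrt{1+t^2}$. It also allows $\kappa$ to be decreased adaptively.

## 5 Smoothing on the spectahedron: the sparse PCA problem

In this section the parameters depend on $n$, and statements about the data hold with probability tending to one as $n\to\infty$. Assumption 1 remains in force.

### 5.1 The nonsmooth relaxation

By Bernstein's inequality, there is an absolute constant $C_0$ such that, for $m\ge\log n$,
$$\max_{i,j}|\Sigma_{ij}-m\Theta_{ij}|\le\tfrac12C_0\max_i\Theta_{ii}\,\sqrt{m\log n}.\tag{7}$$

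**Assumption 3.** We have $\Theta=I+\beta xx^T$, where $x$ has $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Moreover,
$$\rho\ge C_0(1+\beta/k)\sqrt{m\log n}\qquad\text{and}\qquad\rho k=o(m\beta).$$

Such a $\rho$ exists exactly when $\log n=o(m)$ and $k^2\log n=o(m\beta^2)$. This is the regime in which (1) is known to have a rank-one solution [AW09, LV15]. The next lemma is a quantitative form of that fact, proved by the same primal–dual argument. Let $T$ be the support of $x$, and put $F_0(X)=\langle\Sigma,X\rangle-\rho\|X\|_1$. After changing the signs of coordinates, we assume $x\ge0$.

**Lemma 7.** *Under Assumption 3, there are a number $\hat v=m+(1+o(1))m\beta$ and a unit vector $\hat x$, with $\hat x_i=(1+o(1))x_i$ uniformly in $i$, such that for all $X\in\mathcal S$*
$$F_0(X)\le\hat v-\frac{m\beta}2\,(1-\hat x^TX\hat x)-\frac\rho2\sum_{(i,j)\notin T\times T}|X_{ij}|.$$
*Equality holds at $\hat x\hat x^T$, which is thus the unique solution of (1).*

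*Proof.* By (7), the entries of $R=\Sigma-m\Theta$ are at most $\rho/2$ in absolute value. Consider
$$K=\Sigma_{TT}-\rho\mathbf 1\mathbf 1^T=mI+(m\beta-\rho k)\,x_Tx_T^T+R_{TT}.$$
Since $\|R_{TT}\|\le\rho k/2=o(m\beta)$, the largest eigenvalue of $K$ is $\hat v=m+(1+o(1))m\beta$, and the others are $m+o(m\beta)$. Its leading eigenvector $\hat x$, extended by zeros, can be chosen with $x^T\hat x\to1$. In the eigenvalue equation, each entry of $R_{TT}\hat x_T$ is at most $\rho\sqrt k/2=o(m\beta/\sqrt k)$ in absolute value. This gives $\hat x_i=(1+o(1))x_i$.

Finally,
$$\langle\Sigma,X\rangle=\langle K\oplus mI,X\rangle+\rho\sum_{(i,j)\in T\times T}X_{ij}+\sum_{(i,j)\notin T\times T}R_{ij}X_{ij},$$
and the spectral gap of $K\oplus mI$ is at least $m\beta/2$. The inequality follows. Equality at $\hat x\hat x^T$ holds because $\hat x\ge0$. $\square$

### 5.2 A sharp transition for the smoothed relaxation

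We call $g$ a *smoothing* if it satisfies Assumption 2 and $\max_{X\in\mathcal S}|g(X)-\rho\|X\|_1|=o(m\beta)$. The penalty (3) is a smoothing when $\kappa\le n^{-2}$. Put
$$\beta_*=\frac nm+2\sqrt{\frac nm},\qquad\text{so that}\qquad m(1+\beta_*)=\Lambda,\qquad \tfrac34\Lambda\le m\beta_*\le3n .$$

**Theorem 8.** *Let Assumption 3 hold, and fix $\epsilon\in(0,1)$.*

(a) *Suppose that $\beta\le(1-\epsilon)\beta_*$, and let $g$ be any smoothing. Every solution of (2) has rank at least $c(\epsilon)m$. The rank is at least $m$ if $m=o(n)$, and at least $\min\{m,n-o(n)\}$ if $\beta=o(\beta_*)$.*

(b) *Suppose that $\beta\ge(1+\epsilon)\beta_*$, and let $g$ be given by (3) with $0<\kappa\le n^{-5}$. Then (2) has a unique solution, and this solution has rank one.*

*Proof.* (a) We have $g(I/n)=o(m\beta)$, so Lemma 7 gives $v=m+(1+o(1))m\beta\le(1-\epsilon/2)\Lambda$. By (7), $F(I/n)\ge m-\rho/2$, and hence $\Delta\le(1+o(1))m\beta$. If $m=o(n)$, then $m\beta_*\sim n$. If $\beta=o(\beta_*)$, then $\Delta=o(n)$. The three claims follow from parts (c), (b) and (a) of Theorem 5.

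(b) Let $y$ maximize $F(yy^T)$ over the unit sphere, with $\hat x^Ty\ge0$. Stationarity gives $Sy=0$, where
$$S=S_{yy^T}=\lambda I+\rho U-\Sigma,\qquad U_{ij}=u(y_iy_j),\qquad u(t)=t/\sqrt{t^2+\kappa^2}.$$
We show that $S$ is positive definite on $x^\perp$.

Since $0\le g-\rho\|\cdot\|_1\le\rho\kappa n^2$, we have $F_0(yy^T)\ge\hat v-\rho\kappa n^2$. Lemma 7 then gives $1-(\hat x^Ty)^2\le n^{-3}$ and $\|y_T\|_1\|y_{T^c}\|_1\le\kappa n^2$. Thus $y_i=(1+o(1))k^{-1/2}$ uniformly on $T$, and $\|y_{T^c}\|_1\le2\kappa n^2$. Also, $|U_{ij}|\le1$ implies
$$\lambda\ge F_0(yy^T)=m+(1+o(1))m\beta .$$

The restriction of $A$ to $x^\perp$ is standard Gaussian, so $w^T\Sigma w\le(1+o(1))\Lambda$ for all unit vectors $w\perp x$. Together with $x^T\Sigma x\le m+m\beta+\rho k/2$, this gives $\|\Sigma\|=O(m\beta)$.

The diagonal blocks of $U$ satisfy
$$\|U_{TT}\|\le k,\qquad\|U_{T^cT^c}\|\le\|y_{T^c}\|_1^2/\kappa\le4/n .$$
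For the remaining block, put $z_j=u(y_j/\sqrt k)$ for $j\notin T$. For $\theta>0$, the ratio $u(\theta t)/u(t)$ lies between $1$ and $\theta$. Hence $U_{ij}=(1+o(1))z_j$ uniformly for $i\in T$ and $j\notin T$. Row $j$ of $Sy=0$ reads
$$\lambda y_j+\rho\sum_iU_{ji}y_i=(\Sigma y)_j ,$$
and all nonzero terms on the left have the sign of $y_j$. Keeping only those with $i\in T$, we get $\rho\sqrt k\,\|z\|\le(1+o(1))\|\Sigma\|$. Therefore $\rho U_{TT^c}$ differs from $\rho\mathbf 1z^T$ by $o(m\beta)$ in the Frobenius norm.

A unit vector $w\perp x$ satisfies $\mathbf 1^Tw_T=0$. The three block estimates thus give $\rho|w^TUw|=o(m\beta)$, and
$$w^TSw\ge m(\beta-\beta_*)-o(m\beta)>0 .$$
Since $Sy=0$ and $y\notin x^\perp$, the matrix $S$ is positive semidefinite and its kernel is spanned by $y$. By Lemma 1, $yy^T$ is a solution. Every solution $X$ satisfies $\langle S,X\rangle=0$, and so equals $yy^T$. $\square$

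For $m=o(n)$, the rank obtained with the penalty (3) and $\kappa=n^{-5}$ therefore jumps from $1$ to at least $m$ as $\beta$ decreases through $\beta_*$. The solution of (1) has rank one on both sides. Below the transition, Theorem 6 also applies to this penalty. It gives $\lambda_{\min}(S_X)<-\epsilon n/4$ at every feasible point of rank at most $cm/\log n$, including the solution of (1) whenever that range contains rank one.

The experiments in [JBAS08] use square Gaussian data without a spike. In that model, take $m=n$, $\Theta=I$ and $\rho=C_0\sqrt{n\log n}$. By (7), the unique solution of (1) is $e_ie_i^T$, where $\Sigma_{ii}$ is the largest diagonal entry. Any $g$ that satisfies Assumption 2 and lies within $\rho$ of $\rho\|\cdot\|_1$ on $\mathcal S$ has $\Delta\le3\rho$. Theorem 5(a) then gives
$$\operatorname{rank}X\ge n-O\big(n^{5/6}\log^{1/6}n\big).$$
This is consistent with the convergence to a rank-one matrix observed in [JBAS08], because the additional eigenvalues tend to zero with $\kappa$.

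### 5.3 Arbitrary penalties

One might hope to do better with a smooth penalty unrelated to the $l_1$ norm. A convex penalty that is invariant under signed permutations of the coordinates is minimal over $\mathcal S$ at $I/n$, by averaging. This property alone limits the accuracy of its low-rank solutions.

**Corollary 9.** *Let $\Theta=I+\beta xx^T$ with $\|x\|=1$, and suppose that $m\to\infty$, $m/n\to\gamma$ and $m\beta/n\to s<\infty$. Let $g$ satisfy Assumption 2 and be minimal over $\mathcal S$ at $I/n$. Put*
$$\omega_*=\begin{cases}0,&s\le\sqrt\gamma,\\[2pt] \dfrac{4(1+\sqrt\gamma)(s-\sqrt\gamma)}{(1+s)^2},&\sqrt\gamma\le s\le1+2\sqrt\gamma,\\[6pt] 1,&s\ge1+2\sqrt\gamma .\end{cases}$$
*For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, every solution of (2) of rank less than $cm$ satisfies $x^TXx\le\omega_*+\epsilon$.*

*Proof.* Let $\varphi(\omega)=\sqrt{\gamma+s\omega}+\sqrt{1-\omega}$ on $[0,1]$. The substitution $z=1-\sqrt{1-\omega}$ shows that $\omega_*$ is the largest $\omega$ with $\varphi(\omega)\ge\varphi(0)$.

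Fix $\omega$, and consider the vectors $w=\sqrt\omega\,x+\sqrt{1-\omega}\,w'$, where $w'\perp x$ is a unit vector. Then $Aw=\sqrt{(1+\beta)\omega}\,\xi+\sqrt{1-\omega}\,Gw'$, where $\xi=Gx$ is independent of the restriction of $G$ to $x^\perp$. Conditionally on $\xi$, the Sudakov–Fernique inequality compares $e^TGw'$, for unit vectors $e$, with $e^T\xi'+\zeta^Tw'$, where $\xi'$ and $\zeta$ are independent standard Gaussian vectors. It gives
$$\mathbb E\max_{w'}\|Aw\|\le\sqrt{m(1+\beta\omega)}+\sqrt{n(1-\omega)} .$$
The maximum is a Lipschitz function of $G$, with constant $\sqrt{1+\beta}=o(\sqrt n)$. Moreover $\|A\|=O(\sqrt n)$. Concentration and a finite grid of values of $\omega$ yield
$$\|Aw\|^2\le n\,\varphi\big((x^Tw)^2\big)^2+o(n)$$
uniformly over unit vectors $w$. Since $\varphi^2$ is concave, $\langle\Sigma,X\rangle\le n\,\varphi(x^TXx)^2+o(n)$ for all $X\in\mathcal S$.

On the other hand, a solution satisfies $\langle\Sigma,X\rangle\ge v$, because $g(X)\ge g(I/n)$. If its rank is less than $c(\epsilon')m$, Theorem 5(c) gives $v>(1-\epsilon')\Lambda$, and $\Lambda\sim n\varphi(0)^2$. For small $\epsilon'$, the two bounds force $x^TXx\le\omega_*+\epsilon$. $\square$

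For $\gamma>0$, the condition $s>\sqrt\gamma$ is the threshold above which ordinary PCA, the case $g=0$, correlates with the spike [BBP05, Pau07]. No smooth penalty of this kind lowers that threshold while keeping the rank $o(m)$. Likewise, convergence of a solution of rank $o(m)$ to $xx^T$ requires $s\ge1+2\sqrt\gamma$. Theorem 8(b) shows that this second threshold is sharp under Assumption 3.

## 6 Conclusion

On Gaussian data, a differentiable convex penalty cannot bring the optimal value a constant factor below the edge of the noise spectrum while keeping the rank $o(m)$. For sparse PCA, this determines the signal strength at which smoothing ceases to preserve rank one. The obstruction concerns the exact rank and the dual certificate. It does not prevent a low-rank matrix from being nearly optimal in value. Nor does it apply to primal–dual methods such as that of [GK21], which keep a separate dual variable for the penalty and can adapt it to the data. We do not know whether the factor $\log n$ in Theorem 6 can be removed, or whether Theorem 5 extends to data that are not Gaussian.
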